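# Monotone scaling and optimal rates in smooth global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that, in fixed dimension, a global optimization method can be insensitive to every increasing rescaling of the objective and still have the optimal worst-case convergence rate on smooth functions. We construct one deterministic, parameter-free method that only compares function values. For every $s>0$, its error on the Hölder class $C^s([0,1]^n)$ after $N$ evaluations and comparisons is $O(N^{-s/n})$. This order cannot be improved by using the values themselves. Methods that select hyperrectangles by their center values, as DIRECT does, cannot guarantee better than $N^{-2/n}$. On a general convex, symmetric class of uniformly Lipschitz functions, the same insensitivity can cost $1/2$ in the convergence exponent, and never more. Arithmetic work is not counted.

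**Keywords** DIRECT · Global optimization · Monotone scaling · Comparison oracle · Worst-case complexity

## 1 Introduction

The DIRECT algorithm [10] minimizes a function on a box by cutting the box into ever smaller hyperrectangles and sampling their centers. Finkel and Kelley [8] found that adding a constant to the objective can reduce DIRECT to a grid search. Their remedy was to measure the function values from their median. Insensitivity to affine rescaling was later studied in [13, 20].

An additive constant is only one of the arbitrary choices in an objective. A residual may be reported as a norm, a squared norm or a logarithm, and the minimizers are the same. This paper asks how fast a method can converge if it ignores all such choices. We call such a method *rank-based*, because it can use only the order of the values it has seen.

The problem is

$$(P)\qquad \min_{x\in\Omega} f(x),\qquad \Omega=[0,1]^n. \tag{1}$$

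On the unit ball of $C^s$, the best worst-case error after $N$ evaluations has order $N^{-s/n}$ [16]. A grid attains this for $s\le2$. For larger $s$ the standard methods fit polynomials to the values [16, 19], which a rank-based method cannot do.

Our main result, Theorem 4.2, shows that the values are not needed. For every bounded $f$, one deterministic rank-based method has error bounded by a constant times a modulus of smoothness of $f$, of any order, at the scale $N^{-1/n}$, plus a remainder that decays faster than every power of $N$. The method therefore attains the order $N^{-s/n}$ for all $s$ at once, with no logarithmic loss and with at most $N$ comparisons. It is enough that some unknown increasing rescaling of the objective be smooth; the error is then measured on that scale.

Two further results show that this is not automatic. No change to the balance condition of DIRECT can give a worst-case rate better than $N^{-2/n}$ (Theorem 3.1). On general convex, symmetric classes of uniformly Lipschitz functions, the largest possible loss in the exponent from using ranks is exactly $1/2$ (Theorems 3.2 and 3.3).

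The partition methods SOO [15] and SequOOL [3] are rank-based and adapt to the behavior of $f$ near a minimizer, but on the usual trisection partition they fall under Theorem 3.1. The bounds of [14] assume that the ordering induced by $f$ belongs to a prescribed family, such as the orderings induced by polynomials. Other work on comparisons treats convex problems [9, 17], stationary points [18] and discrete problems [7]. We know of no published rank-based guarantee on a whole Hölder ball that is better than $N^{-2/n}$.

The closest techniques are those of [11, 12] and [6]. They sort a sample and infer that many other points need not be queried. They concern exactly linear objectives, and their bounds contain the logarithm of the number of candidate points. Theorem 3.3 adapts their scheme. The main theorem needs two different tools: a local search with a linear rate that tolerates model error, and a rule that keeps the average cost of the local searches bounded.

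Section 2 fixes the terminology, and Sect. 3 examines what insensitivity to scaling can cost. The new method is in Sect. 4.

## 2 DIRECT and rank-based methods

### 2.1 Division and selection

DIRECT maintains a partition of $\Omega$ into hyperrectangles whose centers have been evaluated. To *divide* a hyperrectangle is to trisect it along one or more of its longest sides and evaluate the new centers. Each cut after the first is applied to the middle piece. A hyperrectangle has *generation* $k$ if its volume is $3^{-k}$. If $k\le nl$, all its sides are at least $3^{-l}$.

**Definition 1** A method is *center-greedy* if it starts from $\Omega$ and repeatedly selects and divides hyperrectangles, and if each one, when selected, has the lowest center value among the current hyperrectangles of its generation.

DIRECT is center-greedy for every value of its balance parameter $\epsilon$. So are the modifications in [8, 13], and so are SOO and SequOOL on this partition.

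### 2.2 Ranks and smoothness

All methods in this paper are deterministic. We write $f^*=\inf_\Omega f$ and $\operatorname{osc}_Qf=\sup_Qf-\inf_Qf$. The *error* after evaluations at $x_1,\dots,x_N$ is $\min_i f(x_i)-f^*$.

**Definition 2** A method is *rank-based* if each new point depends only on the signs of the differences $f(x_i)-f(x_j)$ between earlier points.

Such a method samples the same points for $f$ and $\psi\circ f$ whenever $\psi$ is strictly increasing.

Cubes are closed and parallel to the axes, and $\ell(Q)$ is the side of $Q$. A *triadic* cube is a cell of the uniform grid of side $3^{-j}$ on $\Omega$, for some $j$. For bounded $f$ and an integer $r\ge1$, let

$$E_r(f,Q)=\min_{\deg p\le r}\ \sup_Q|f-p|,\qquad 
\omega_r(f,h)=\sup_{Q\subset\Omega}E_r(f,Q)\min\{1,h/\ell(Q)\}^{r+1}.$$

Here $p$ ranges over polynomials and $Q$ over cubes. We use $\omega_r$ as our modulus of smoothness. It is nondecreasing in $h$, and for $R\ge1$ the definition gives

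$$\omega_r(f,Rh)\le R^{r+1}\omega_r(f,h),\qquad E_r(f,Q)\le R^{r+1}\omega_r(f,h)\ \text{ if }\ell(Q)=Rh. \tag{2}$$

Write $s=k+a$ with $k$ an integer and $0<a\le1$. The norm of $C^s$ bounds the derivatives of order at most $k$ and the $a$-Hölder constants of those of order $k$. If $r+1\ge s$, Taylor's theorem gives $E_r(f,Q)\le C\|f\|_{C^s}\ell(Q)^s$, and hence

$$\omega_r(f,h)\le C\|f\|_{C^s}h^s. \tag{3}$$

We recall the classical lower bound [16]. Run any method on the zero function for $N$ steps. Some cube with side of order $N^{-1/n}$ has no sample in its interior. It supports a bump of $C^s$ norm one and depth $cN^{-s/n}$, which the method misses.

## 3 The cost of insensitivity

### 3.1 Selection by center values

We first show that center-greedy methods gain nothing in the worst case from smoothness beyond order two.

**Theorem 3.1** *For each $n$ and $s>0$ there is $c>0$ with the following property. For every center-greedy method and every $N$, there is an $f$ with $\|f\|_{C^s}\le1$, whose gradient vanishes at its minimizer, such that the error after $N$ evaluations is at least $cN^{-2/n}$.*

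*Proof* Let $l\ge1$ be the least integer with $3^{nl}\ge N$, and put $\delta=9^{-l}/5\ge N^{-2/n}/45$. Fix a smooth $\chi\ge0$ that equals one on $[0,1/2]^n$ and vanishes when some coordinate is at least $2/3$. Let

$$f(x)=c_1\chi(x)(|x|^2-\delta),$$

where $c_1(n,s)>0$ makes the norm at most one. The minimum is $-c_1\delta$, at the origin, and $f(x)\ge0$ when $|x|\ge3^{-l}/2$.

The origin always lies in an outer piece of the first cut of a division. So the hyperrectangles containing it are $R_0=\Omega,R_1,R_2,\dots$, where $R_k$ has generation $k$. For $k\le nl$, $R_k$ contains $[0,3^{-l}]^n$ and has a positive center value. Thus no negative value is sampled before $R_{nl}$ is selected.

The first cut of $\Omega$ creates a slab $Z=\{x_i\ge2/3\}$ of generation one, on which $f=0$. We claim that when $R_k$ is selected, $1\le k\le nl$, all pieces of $Z$ have generation greater than $k$. By induction they have generation at least $k$. A piece of generation $k$ would have a lower center value than $R_k$, contrary to Definition 1.

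So $Z$ has at least $3^{nl}\ge N$ pieces when $R_{nl}$ is selected. Their centers have all been evaluated, and hence the first $N$ values are nonnegative. ∎

### 3.2 Monotone scaling on general classes

For a class $F$, let $e_{\rm val}(N)$ be the infimum, over all methods, of the worst error on $F$ after $N$ evaluations. Let $\alpha_{\rm val}$ be the supremum of the $\alpha$ with $e_{\rm val}(N)=O(N^{-\alpha})$. Define $e_{\rm rank}$ and $\alpha_{\rm rank}$ in the same way with rank-based methods.

We call a nonempty class $F$ *admissible* if it is convex, $F=-F$, and its members have a common Lipschitz constant $K>0$ in the maximum norm. We begin with an example in which the values carry information that the ranks hide.

**Theorem 3.2** *For every $\beta>1$ there is an admissible class on $[0,1]$ with $\alpha_{\rm rank}\le\beta$ and $\alpha_{\rm val}\ge\beta+1/2$.*

*Proof* Choose disjoint open intervals $I_i\subset(0,1/2)$, $i\ge1$, with lengths proportional to $i^{-\beta}$. Let $u_i$ be the symmetric tent of height one on $I_i$. Let $v_j$, $j\ge1$, be tents with slopes $\pm1/2$ on disjoint open subintervals of $(1/2,1)$ of lengths $2^{-j-1}$. Choose signs $\sigma_{ji}$ such that

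$$\Big|\sum_{j\le N}\sigma_{ji}\sigma_{jk}\Big|\le4\sqrt{N\log(2Nik)}\qquad\text{for all }N\text{ and all }i\ne k. \tag{4}$$

For random signs, Hoeffding's inequality bounds the probability that one of these inequalities fails by $2(2Nik)^{-8}$. These bounds sum to less than one, so such signs exist. Put $g_0(x)=\max\{0,x-1/2\}$ and

$$g_i=g_0+i^{-\beta}\Big(\sum_j\sigma_{ji}v_j-u_i\Big),\qquad i\ge1.$$

The class $F$ of finite sums $\sum_{i\ge1}\xi_ig_i$ with $\sum|\xi_i|\le1$ is admissible.

Each $g_i$ vanishes on $[0,1/2]\setminus I_i$ and is strictly increasing on $[1/2,1]$. Outside $I_i$, it orders points exactly as $g_0$ does. A rank-based method run on $g_0$ for $N$ steps misses some $I_i$ with $i\le N+1$. Its error on $g_i$ is then at least $(N+1)^{-\beta}$.

Now allow values. A member of $F$ has the form

$$f=ag_0+\sum_jy_jv_j-\sum_ib_iu_i,\qquad b_i=\xi_ii^{-\beta},\quad y_j=\sum_i\sigma_{ji}b_i.$$

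Evaluating at $1$ and at $2N$ tent peaks gives $a$, and $b_j$ and $y_j$ for $j\le N$. We thus know $y_j'=\sum_{k>N}\sigma_{jk}b_k$ for $j\le N$. For $N<i\le N^2$, estimate $b_i$ by $N^{-1}\sum_{j\le N}\sigma_{ji}y_j'$. By (4), the error of this estimate is at most

$$\sup_{k>N}4k^{-\beta}\sqrt{\log(2N^3k)/N}=O\big(N^{-\beta-1/2}\sqrt{\log 2N}\big).$$

Replace the remaining unknown coefficients by zero, at a cost of at most $\max\{N^{-2\beta},2^{-N}\}$ in the uniform norm. Since the tents do not overlap, we obtain a uniform approximation to $f$ with error $O(N^{-\beta-1/2}\sqrt{\log 2N})$. One evaluation at a minimizer of the approximation gives at most twice that error. ∎

The next theorem shows that no admissible class is worse. In particular, both inequalities in Theorem 3.2 are equalities.

**Theorem 3.3** *Let $F$ be admissible, and suppose that some method has error at most $\delta>0$ on $F$ after $N$ evaluations. Put $L=\lceil\log_2(3+K/\delta)\rceil$ and $m=2NL$. Then some rank-based method has error at most $6\delta\sqrt m$ on $F$ after $8m\lceil\log_2 2m\rceil(nL+1)$ evaluations. Consequently $\alpha_{\rm rank}\ge\alpha_{\rm val}-1/2$.*

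The first step of the proof is Smolyak's lemma [2]. The second bounds an approximate version of the conic dimension of [6] by a determinant argument familiar from linear bandits [1]. The third is the sieve of [6, 12], made deterministic in the spirit of [11].

*Proof* *Step 1.* Let $w_1,\dots,w_N$ be the points the given method samples on the zero function, and write $Tg=(g(w_1),\dots,g(w_N))$. If $g\in F$ and $Tg=0$, the method samples the same points on $g$ and $-g$, so $\sup|g|\le\delta$.

Fix $x$. On the span of $F$, the functional $g\mapsto g(x)$, restricted to $\ker T$, is therefore bounded by $\delta$ times the gauge of $F$. Extend it with the same bound by the Hahn–Banach theorem. The difference between $g\mapsto g(x)$ and this extension factors through $T$. Hence there is $a(x)\in\mathbb R^N$ with

$$|g(x)-a(x)\cdot Tg|\le\delta\qquad\text{for all }g\in F. \tag{5}$$

*Step 2.* Let $\varepsilon=5\delta\sqrt m$. For a sequence $\tau=(x_0,\dots,x_k)$, let $U(\tau)$ be the set of $y$ for which some $g\in F$ satisfies

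$$g(x_0)\le\dots\le g(x_k),\qquad g(y)<g(x_0)-\varepsilon.$$

Call $\tau$ a *chain* if $x_i\in U(x_0,\dots,x_{i-1})$ for $1\le i\le k$. We claim that a chain has at most $m$ points.

Suppose $(x_0,\dots,x_m)$ is a chain, with witnesses $g_1,\dots,g_m$. Put $G_{ij}=g_i(x_j)-g_i(x_{j-1})$ for $1\le i,j\le m$. Then $|G_{ij}|\le K$, and telescoping gives

$$|G_{ii}|>\varepsilon+\sum_{j<i}|G_{ij}|.$$

By (5), there is a matrix $P$ of rank at most $N$ with $|P_{ij}-G_{ij}|\le2\delta$. It follows that

$$|P_{ii}|>\delta\sqrt m+\Big(\sum_{j<i}P_{ij}^2\Big)^{1/2}. \tag{6}$$

Let $p_i$ be the rows of $P$ and $V$ their span. Let $b_j$ be the orthogonal projection of the $j$th unit vector onto $V$, so that $P_{ij}=p_i\cdot b_j$. With $\lambda=(2+K/\delta)^{-2}$ we have $\lambda|p_i|^2\le m\delta^2$. Define $A_i=\lambda I+\sum_{j\le i}b_jb_j^T$ on $V$.

Squaring (6) gives $(p_i\cdot b_i)^2>p_i^TA_{i-1}p_i$. By the Cauchy–Schwarz inequality, $b_i^TA_{i-1}^{-1}b_i>1$, so $\det A_i>2\det A_{i-1}$. Since $A_m=(1+\lambda)I$,

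$$2^m<(1+1/\lambda)^N\le(3+K/\delta)^{2N}\le2^m.$$

This contradiction proves the claim.

*Step 3.* Let $Y\subset\Omega$ be finite and nonempty, and let $M=8m\lceil\log_2 2m\rceil$. There is a list $S$ of $M$ points of $Y$ with this property: if $\tau$ is a sequence of at most $m$ entries of $S$ and $U(\tau)$ contains more than half of $Y$, then $S$ meets $U(\tau)$. Indeed, draw $S$ independently and uniformly. Condition on the entries in $\tau$ and take a union bound over their indices. The property fails with probability at most

$$mM^m2^{m-M}\le(4M)^m2^{-M}<1.$$

Fix such a list, which does not depend on $f$, and evaluate $f$ on it. Start $\tau$ with a best point $x_0$. Scan the other points in nondecreasing order of $f$, appending each one that lies in the current $U(\tau)$. The result is a chain, so it has at most $m$ points.

The set $U(\tau)$ shrinks as $\tau$ grows and contains no point of $\tau$. At the end it therefore misses $S$, and so contains at most half of $Y$. Since $f$ itself is nondecreasing along $\tau$, every $y\notin U(\tau)$ has $f(y)\ge f(x_0)-\varepsilon$. Replace $Y$ by $Y\cap U(\tau)$ and repeat.

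Start with the centers of a grid with $\lceil K/\delta\rceil$ cells per side. After at most $nL+1$ rounds $Y$ is empty, and the error is at most $\varepsilon+\delta\le6\delta\sqrt m$.

Finally, if $\delta=CN^{-\alpha}$, this is an error of $O(N^{1/2-\alpha}\sqrt{\log N})$ after $O(N\log^3N)$ evaluations. ∎

On a Hölder ball with $s\ge1$, Theorem 3.3 gives only the exponent $s/n-1/2$. The next section removes both the $1/2$ and the logarithms.

## 4 A modified search

An *operation* is one evaluation or one comparison of two evaluated points. Unless stated otherwise, the constants $C,c>0$ depend only on $n$ and $r$.

### 4.1 The local search

In [8], the gap between the median and the lowest value supplies a scale for the objective. We use similar gaps without ever computing them. Suppose the points ranked below $z$ are well spread out. Then the gap between $f(z)$ and the lowest value bounds the variation of a polynomial model near $z$, so nothing near $z$ can be much better than the best point.

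Fix a cube $Q$ and integers $r,t\ge1$. Use coordinates in which $Q$ is the unit cube, and let $\phi(x)\in\mathbb R^D$ list the nonconstant monomials of degree at most $r$. For nonempty $Y\subset Q$ define a norm on $\mathbb R^D$ and a distance on $Y$ by

$$\|u\|_Y=\sup_{x,y\in Y}u\cdot(\phi(x)-\phi(y))+2^{-t}|u|,\qquad 
d_Y(x,y)=\sup_{u\ne0}\frac{u\cdot(\phi(x)-\phi(y))}{\|u\|_Y}.$$

Put $\eta=1/(12D)$. The search is given in Table 1. All choices in it are made by fixed rules.

**Table 1** The procedure LOCAL$(Q,r,t)$

| Step | Action |
|---|---|
| 1 | Set $Y=Q$. |
| 2 | Choose a maximal $S\subset Y$ with mutual $d_Y$-distances greater than $\eta$. Assign to each $y\in Y$ a point $\pi(y)\in S$ with $d_Y(y,\pi(y))\le\eta$. |
| 3 | Evaluate $f$ on $S$ and sort it as $f(z_1)\le\dots\le f(z_M)$. Put $S_i=\{z_1,\dots,z_i\}$. |
| 4 | Call $i$ *wide* if $\Vert u\Vert_{S_i}\ge\eta\Vert u\Vert_Y$ for all $u$. |
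| 5 | Delete from $Y$ every $y$ such that $\pi(y)=z_i$ with $i$ wide. |
| 6 | If $Y$ is not empty, go to Step 2. Otherwise return the best point sampled. |

**Lemma 4.1** *For bounded $f$, LOCAL$(Q,r,t)$ uses at most $Ct$ operations and returns $x\in Q$ with*

$$f(x)\le\inf_Qf+C\big(E_r(f,Q)+2^{-t}\operatorname{osc}_Qf\big). \tag{7}$$

*Proof* The set $\phi(Y)$ has diameter at most one in the norm dual to $\|\cdot\|_Y$. Comparing volumes of balls gives $M\le(1+2/\eta)^D$. So each pass through Steps 2–6 costs at most $C$ operations.

Suppose a pass replaces $Y$ by a nonempty $Y'$. Let $k$ be the largest index that is not wide, and choose $u$ with $\|u\|_{S_k}<\eta\|u\|_Y$. Every point of $Y'$ is within $d_Y$-distance $\eta$ of $S_k$, so

$$\|u\|_{Y'}\le\|u\|_{S_k}+2\eta\|u\|_Y<\frac{\|u\|_Y}{4D}.$$

Normalize $u$ so that $\|u\|_{Y'}=1$, and put $a=1/(4D)$. Let $B\subset B'$ be the unit balls of $\|\cdot\|_Y$ and $\|\cdot\|_{Y'}$. The two sets $(1-a)B\pm au$ lie in $B'$ by convexity. They are disjoint because $\|au\|_Y>1$. Hence

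$$\operatorname{vol}B'\ge2(1-a)^D\operatorname{vol}B\ge\tfrac32\operatorname{vol}B.$$

All these unit balls lie between the Euclidean balls of radii $1/(1+\sqrt D)$ and $2^t$. There are therefore at most $Ct$ passes.

For the error, let $p=\theta_0+\theta\cdot\phi$ satisfy $|f-p|\le e=E_r(f,Q)$ on $Q$. If $y$ is deleted and $\pi(y)=z_i$, then

$$\begin{aligned}
f(z_i)-f(y)&\le\eta\|\theta\|_Y+2e\le\|\theta\|_{S_i}+2e\\
&\le f(z_i)-f(z_1)+4e+2^{-t}|\theta|.
\end{aligned}$$

The value $f(z_i)$ cancels, leaving $f(z_1)\le f(y)+4e+2^{-t}|\theta|$. Every point of $Q$ is eventually deleted, and the returned point is at least as good as the $z_1$ of every pass. Thus

$$f(x)\le\inf_Qf+4e+2^{-t}|\theta|.$$

By equivalence of norms, $|\theta|\le C\operatorname{osc}_Qp\le C(\operatorname{osc}_Qf+2e)$. This proves (7). ∎

### 4.2 The balance between local and global search

Running LOCAL to full accuracy in every cell of a grid would cost a logarithmic factor. By (7), a large $t$ is needed only if $f$ is steep on the optimal cell, compared with its approximation error there. Steepness cannot be measured with ranks. We will show, however, that a steep optimal cell must rank unusually low among its neighbors. Table 2 assigns effort on that basis.

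**Table 2** The procedure SWEEP$(r,J)$, for integers $r,J\ge1$

| Step | Action |
|---|---|
| 1 | Evaluate $f$ at the center $c_q$ of each *cell* $q$, that is, each triadic cube of side $h=3^{-J}$. |
| 2 | For $j=1,\dots,J$, call a triadic cube of side $3^jh$ a *$j$-block*. In each $j$-block, mark at level $j$ the $\lfloor3^{nj}/j^4\rfloor$ cells with the lowest center values. Break ties by a fixed order. |
| 3 | Put $t(q)=j^2$, where $j$ is the highest level at which $q$ is marked. (Every cell is marked at level one.) |
| 4 | Run LOCAL$(q,r,t(q))$ in every cell, and return the best result. |

We first count operations. The budgets satisfy

$$\sum_qt(q)\le3^{nJ}\sum_{j\ge1}j^{-2}\le2\cdot3^{nJ},$$

so Step 4 costs at most $C3^{nJ}$.

For Step 2, play one knockout tournament on the tree of blocks, using fewer than $3^{nJ}$ comparisons. For each $j$-block, work on a copy of its part of the tournament. Removing the current winner and finding the next takes at most $3^nj$ comparisons. All the marks then cost at most $3^n3^{nJ}\sum_jj^{-3}$ further comparisons.

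Hence SWEEP$(r,J)$, with one more comparison against an incumbent, takes at most $A_r3^{nJ}$ operations, for an explicit $A_r\ge1$ depending only on $n$ and $r$.

The *modified search* evaluates the center of $\Omega$ and takes it as the incumbent. It then executes all the runs SWEEP$(r,J)$ in nondecreasing order of the keys $2^rA_r3^{nJ}$, updating the incumbent after each run. It is deterministic and rank-based, and its only input is $n$. Let $\hat x_N$ be its incumbent after $N$ operations.

We need the multivariate Remez inequality of Brudnyi and Ganzburg [5]. If $P$ is a polynomial of degree at most $r$, $Q\subset\mathbb R^n$ is a convex body, and $G\subset Q$ is measurable with $\operatorname{vol}G=\mu\operatorname{vol}Q>0$, then

$$\sup_Q|P|\le(4n/\mu)^r\sup_G|P|. \tag{8}$$

**Theorem 4.2** *For every $r\ge1$ there are $C,c>0$, depending only on $n$ and $r$, such that for every bounded $f:\Omega\to\mathbb R$ and every $N\ge1$ the modified search satisfies*

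$$f(\hat x_N)-f^*\le C\,\omega_r(f,N^{-1/n})+C\,N^{-c\log N}\operatorname{osc}_\Omega f. \tag{9}$$

*Proof* Consider one run SWEEP$(r,J)$. Let $q^*$ be a cell with $\inf_{q^*}f=f^*$. Put $\omega=\omega_r(f,h)$ and $\Delta=\operatorname{osc}_{q^*}f$. By Lemma 4.1, the run has error at most

$$C\big(\omega+2^{-t(q^*)}\Delta\big). \tag{10}$$

*Step 1.* We show that there is $j_0=j_0(n,r)\ge1$ such that $q^*$ is marked at level $j$ whenever

$$j_0\le j\le J\qquad\text{and}\qquad\Delta>4\cdot3^{j(r+2)}\omega. \tag{11}$$

Let $Q$ be the $j$-block containing $q^*$, and put $R=3^j$. Let $p$ be a best approximation to $f$ on $Q$, with error $e$. By (2) and (11), $e\le R^{r+1}\omega<\Delta/(4R)$. Put $P=p-\min_Qp$ and $H=\max_QP$. Then

$$H\ge\Delta-2e\ge\Delta/2>0,\qquad e\le\frac H{2R}.$$

Rescale $Q$ to the unit cube and use equivalence of norms on polynomials. This gives $\Lambda=\Lambda(n,r)$ such that $p$ varies by at most $\Lambda H/R$ on each cell of $Q$. Also,

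$$\min_{q^*}p\le f^*+e\le\min_Qp+2e.$$

Let $G$ be the union of the cells $q\subset Q$ with $f(c_q)\le f(c_{q^*})$. For $x$ in such a cell,

$$p(x)\le p(c_q)+\frac{\Lambda H}R\le p(c_{q^*})+2e+\frac{\Lambda H}R\le\min_Qp+4e+\frac{2\Lambda H}R.$$

So $0\le P\le(2+2\Lambda)H/R$ on $G$. By (8), the fraction $\mu$ of the cells of $Q$ that make up $G$ satisfies

$$\mu\le4n(2+2\Lambda)^{1/r}3^{-j/r}.$$

Choose $j_0$ so that the right side is at most $j^{-4}$ for all $j\ge j_0$. Then $G$ has at most $\lfloor3^{nj}/j^4\rfloor$ cells, and $q^*$ is marked however ties are broken.

*Step 2.* We bound the second term in (10). If $J<j_0$, then $\Delta\le C2^{-J^2}\operatorname{osc}_\Omega f$. If $J\ge j_0$ and no $j$ satisfies (11), then $\Delta\le C\omega$.

Otherwise, let $j$ be the largest index satisfying (11). By Step 1, $t(q^*)\ge j^2$. If $j=J$, the term is at most $2^{-J^2}\operatorname{osc}_\Omega f$. If $j<J$, then (11) fails at $j+1$, and

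$$2^{-t(q^*)}\Delta\le4\cdot2^{-j^2}3^{(j+1)(r+2)}\omega\le C\omega.$$

In every case the run has error at most

$$C\big(\omega_r(f,3^{-J})+2^{-J^2}\operatorname{osc}_\Omega f\big). \tag{12}$$

*Step 3.* For each $r$, the runs with key at most $N/2$ together cost at most $\frac34 2^{-r}N$ operations, by a geometric sum over $J$. Summing over $r$, we see that all runs with key at most $N/2$ are complete after $N$ operations. The initial evaluation fits in the remaining quarter, because there are no such runs unless $N\ge12$.

Fix $r$. If no run of degree $r$ has such a key, then $N\le C$, and (9) follows from the trivial bound $\operatorname{osc}_\Omega f$. Otherwise take the largest $J$ with $2^rA_r3^{nJ}\le N/2$. Then $3^{-J}\le CN^{-1/n}$ and $2^{-J^2}\le CN^{-c\log N}$. Now (2) and (12) give (9). ∎

Some remainder term is necessary in (9). The modulus $\omega_2$ vanishes on every function $|x-a|^2$, while a rank-based method can reach only finitely many points in $N$ operations.

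**Corollary 4.3** *Suppose $f=\psi\circ(g+\nu)$, where $\psi$ is strictly increasing, $g\in C^s(\Omega)$ for some $s>0$, and $\nu$ is a function on $\Omega$ with $|\nu|\le\sigma$. Without knowing $\psi$, $s$, $\sigma$ or the norm of $g$, the modified search applied to $f$ achieves*

$$g(\hat x_N)-\min_\Omega g\le C_{n,s}\big(\|g\|_{C^s}N^{-s/n}+\sigma\big).$$

*Proof* The search behaves identically on $f$ and $g+\nu$. Take $r=\lceil s\rceil$. By (3), $\omega_r(g+\nu,h)\le C\|g\|_{C^s}h^s+\sigma$. Also $\operatorname{osc}_\Omega(g+\nu)\le2\|g\|_{C^s}+2\sigma$. Apply (9) to $g+\nu$ and use $N^{-c\log N}\le C_{n,s}N^{-s/n}$. Passing back to $g$ adds at most $2\sigma$. ∎

For $\sigma=0$ this matches the lower bound of Sect. 2.2, which holds even for a method given the exact values of $g$.

### 4.3 Clustering near the minimizers

The local search also gives a method that, like DIRECT, concentrates its samples where $f$ is low. We rank cubes by the results of LOCAL instead of by their centers.

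The procedure DIVIDE$(r,W,J)$ begins by retaining $\Omega$. For $j=1,\dots,J$, it splits each retained cube into $3^n$ equal cubes, runs LOCAL with $t=2(r+1)J$ in each, and retains the $W$ with the best results (all of them if there are fewer). It returns the best point found at any level. With linear-time selection [4], it takes at most $CWJ^2$ operations.

**Theorem 4.4** *There is $C_0=C_0(n,r)$ with the following property. Let $0<s\le r+1$, $\operatorname{osc}_\Omega f\le K$, and $E_r(f,Q)\le K\ell(Q)^s$ for every cube $Q\subset\Omega$. Let $1\le k\le J$. Suppose that for each $j=1,\dots,k$ at most $W$ triadic cubes of side $3^{-j}$ satisfy*

$$\inf_Qf\le f^*+C_0K3^{-js}. \tag{13}$$

*Then DIVIDE$(r,W,J)$ has error at most $C_0K3^{-ks}$.*

*Proof* We have $2^{-t}\le3^{-Js}$. By (7), we can choose $C_0$ so that the value $v(Q)$ found in any cube of level $j$ is at most $\inf_Qf+C_0K3^{-js}$.

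Take nested triadic cubes $\Omega=Q_0\supset Q_1\supset\cdots$, with $\ell(Q_j)=3^{-j}$ and $\inf_{Q_j}f=f^*$. If $Q_{j-1}$ is retained and $j\le k$, then $Q_j$ is searched. Every searched cube of level $j$ with $v(Q)\le v(Q_j)$ satisfies (13). There are at most $W$ of these, so $Q_j$ is retained. By induction $Q_k$ is searched, and the bound on $v(Q_k)$ proves the theorem. ∎

For example, suppose the number of cubes satisfying (13) is $O(3^{jd})$, with $0\le d\le n$. Then suitable $W$ and $J$ give error $K\delta$ in $O(\delta^{-d/s}\log^2(1/\delta))$ operations as $\delta\to0$.

## 5 Conclusion

In fixed dimension, insensitivity to every increasing rescaling of the objective costs only a constant factor in the worst case on each Hölder class. One parameter-free method achieves this for all orders of smoothness. For $s>2$, no center-greedy modification of DIRECT can do so. On general admissible classes, the loss in the exponent can be $1/2$ and is never larger.

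These results count evaluations and comparisons only. Our constants grow very quickly with $n$ and $r$, we have not bounded the arithmetic needed for Table 1, and we make no claim about practical performance. We also do not know how far the logarithmic factors in Theorem 3.3 and Sect. 4.3 can be reduced.
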